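\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Strong transitivity halves the dimension\\ of learning graded relations from data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transitivity is the most common form of domain knowledge about preferences and similarities. We determine how much it helps when a graded relation is learned from features of the objects. For reciprocal relations of smoothness $s$ between objects with $d\ge2$ features, and for every form of $g$-stochastic transitivity with $g\le\max$, the minimax squared error from $q$ labeled pairs has the exact order $q^{-2s/(2s+D)}$. Only three values occur: $D=d$, $D=d+\min(s,1)$ and $D=2d$. Strong stochastic transitivity gives $D=d$, so that the whole relation is as easy to learn as one utility function. Weak and moderate transitivity give no gain. We then prove that kernel least-squares cannot realize the gain, whatever the pairwise kernel. Finally, we give polynomial-time algorithms that attain the optimal rate up to a logarithmic factor when $s\le1$ or $d\ge4s+2$, and that lose at most one dimension in all other cases.
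\end{abstract}

\section{Introduction}
Many prediction tasks concern pairs of objects. One may want the probability that one player beats another, that a customer prefers one product to another, or that one species displaces a competitor. The target is then a graded relation, and predictions for new objects have to rely on their features. If each object has $d$ features, the relation is a function of $2d$ variables, and the amount of data needed grows accordingly.

Waegeman et al.\ \cite{W} proposed to ease this problem by building relational properties into a pairwise kernel. For symmetry and reciprocity they gave kernels that enforce the property and approximate every continuous relation having it. For stochastic transitivity they offered the ranking kernel of \cite{HGO}, which only represents relations that depend on a difference of utilities. Two questions at the center of their program were left open. How much does transitivity itself help generalization, and can a suitable kernel collect the benefit?

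This article answers both questions for smooth relations.
\begin{itemize}
\item The stochastic transitivity properties considered in \cite{W} fall into three types, which can be read off from the boundary values of the function $g$ defining them. We find the minimax rate of each type up to constants. Strong stochastic transitivity halves the dimension.
\item Regularized least-squares remains at the $2d$-dimensional rate on strongly transitive relations, for every kernel. When $d>2s$, no other loss function makes a kernel method optimal either.
\item The gain is available in polynomial time to algorithms that first learn a representation of the objects from the labels.
\end{itemize}
For example, consider Lipschitz relations between objects with ten features. A root mean squared error $\epsilon$ requires on the order of $\epsilon^{-22}$ labeled pairs under moderate transitivity. Under strong transitivity $\epsilon^{-12}$ pairs suffice, while kernel least-squares still needs $\epsilon^{-22}$.

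\section{General framework}
\subsection{Notation and basic concepts}
Objects are nodes in $\V=[0,1]^d$ with $d\ge2$, pairs of objects are edges, and a relation is a mapping $Q:\V^2\to[0,1]$. The training set consists of $q$ independent examples $(e_i,y_i)$. The edge $e_i=(v_i,w_i)$ is uniform on $\V^2$, and its label satisfies
\[
y_i\in[0,1],\qquad \E[y_i\mid e_i]=Q(e_i).
\]
This covers both graded and crisp observations. Errors are measured in the $L^2$ norm $\|\cdot\|$, so the test pairs consist of two unseen nodes.

Fix $s>0$ and let $\ell=\lceil s\rceil-1$. A relation is called \emph{smooth} if its partial derivatives up to order $\ell$ are bounded by $B$, and those of order $\ell$ are $(s-\ell)$-H\"older with constant $B$. We assume that $B$ exceeds a constant depending only on $s$ and $d$, so that smooth relations can take all values in $[0,1]$. Positive constants $c,C$ may depend on $s,d,B$ and the transitivity property, and may change from line to line. The symbol $\asymp$ denotes equality up to such constants, and $q$ is assumed large.

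\begin{definition}
A class $\Q$ of smooth relations has learning dimension $D$ if
\[
\inf_{\hat Q}\ \sup_{Q\in\Q}\ \E\|\hat Q-Q\|^2\asymp q^{-2s/(2s+D)}.
\]
The infimum runs over all estimators, and the supremum includes the distribution of the labels.
\end{definition}

\subsection{Learning arbitrary relations}
Without domain knowledge we face a regression problem on $\V^2$, whose learning dimension is $2d$ \cite{Stone}. The lower bounds below show in particular that symmetry and reciprocity leave this value unchanged. At the other extreme, a relation $Q(v,w)=1/2+f(v)-f(w)$ is specified by one function of $d$ variables. We now locate the transitivity properties between these two cases.

\section{Special relations}
\subsection{Reciprocal relations}
A relation is reciprocal if $Q(v,w)+Q(w,v)=1$ for all $v,w$.

\begin{definition}
Let $g:[1/2,1]^2\to[0,1]$ be nondecreasing in both arguments. A reciprocal relation is $g$-stochastic transitive if
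\[
Q(v,w)\ge\tfrac12,\quad Q(w,z)\ge\tfrac12\quad\Longrightarrow\quad Q(v,z)\ge g\big(Q(v,w),Q(w,z)\big).
\]
The class of smooth relations with this property is denoted by $\Q_g$.
\end{definition}

The choices $g=1/2$, $g=\min$ and $g=\max$ give weak, moderate and strong stochastic transitivity; see \cite{DD} for the general framework. We consider every $g\le\max$, without assuming continuity or commutativity. What matters is the behavior of $g$ when one of the two comparisons is a tie. Put
\[
W_g=\{b\in(\tfrac12,1]:g(\tfrac12,b)<b\},\qquad
L_g=\{b\in(\tfrac12,1]:g(b,\tfrac12)<b\}.
\]
A preference of strength $b\in W_g$ may weaken when the winner is replaced by an object that ties with it. The set $L_g$ has the same meaning for the loser. We call $g$ \emph{strong} if both sets are empty, \emph{slack} if they intersect, and \emph{one-sided} otherwise.

\begin{theorem}\label{main}
For every $s>0$, $d\ge2$ and $g\le\max$, the class $\Q_g$ has learning dimension
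\[
D=\begin{cases}
d&\text{if $g$ is strong,}\\
d+\min(s,1)&\text{if $g$ is one-sided,}\\
2d&\text{if $g$ is slack.}
\end{cases}
\]
In the first case $\Q_g=\Q_{\max}$. All lower bounds hold for crisp labels.
\end{theorem}

All proofs are given in the appendix. Weak and moderate transitivity are slack, and $g(a,b)=a$ is one-sided. The transition between the types is abrupt: $g=\lambda\max+(1-\lambda)\min$ has $D=2d$ for every $0\le\lambda<1$, and $D=d$ for $\lambda=1$.

The first case rests on the following bound. It says that the strongly transitive relations form a set no larger, in the sense of metric entropy, than a H\"older ball in $d$ variables.

\begin{theorem}\label{entropy}
For $0<\epsilon<1$, the class $\Q_{\max}$ can be covered by $\exp(C\epsilon^{-d/s})$ balls of radius $\epsilon$ in the uniform norm.
\end{theorem}

A strongly transitive relation can be written as $F(u(v),u(w))$ with $F$ monotone, a representation going back to \cite{TR}. Here $F$ is unknown, need not depend on $u(v)-u(w)$ only, and is not assumed to be smooth. The proof uses the connectedness of $\V$ instead. A path from a worst object to a best one contains, for every object, another that ties with it.

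\subsection{Symmetric relations}
For a t-norm $T$, a symmetric relation is $T$-transitive if $T(Q(v,w),Q(w,z))\le Q(v,z)$ for all $v,w,z$. As in \cite{W}, reflexivity is not required. The next simple observation covers the product and \L ukasiewicz t-norms.

\begin{proposition}\label{tnorm}
For every t-norm $T$ other than the minimum, the smooth symmetric $T$-transitive relations have learning dimension $2d$.
\end{proposition}

\section{Algorithms for transitive relations}
\subsection{Kernel methods}
Let $K$ be any kernel on edges. It may depend on $s$, $q$ and the unlabeled training edges. Regularized least-squares with a regularization parameter chosen in the same way is affine in the labels:
\begin{equation}\label{linear}
\hat Q=k_0+\sum_{i=1}^q y_ik_i,
\end{equation}
where the functions $k_i\in L^2(\V^2)$ depend only on $e_1,\dots,e_q$. With an arbitrary loss, and even with a regularization parameter tuned on the labels, the representer theorem gives
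\begin{equation}\label{span}
\hat Q\in\operatorname{span}\{1,K(e_1,\cdot),\dots,K(e_q,\cdot)\}.
\end{equation}

\begin{theorem}\label{kernel}
Every estimator of the form \eqref{linear} satisfies
\[
\sup_{Q\in\Q_{\max}}\E\|\hat Q-Q\|^2\ge c\,q^{-2s/(2s+2d)}.
\]
For every estimator of the form \eqref{span}, this supremum is at least $c\,q^{-s/d}$, even with noise-free labels. The constants do not depend on the kernel.
\end{theorem}

Thus, in the worst case, kernel least-squares gains at most a constant factor from strong transitivity. The second bound is polynomially larger than the minimax risk whenever $d>2s$.

\subsection{Learning the representation of the nodes}
The obstruction disappears when the features of the nodes are learned from the labels. Our first algorithm estimates the coefficient matrix of a Kronecker product model and truncates its singular value decomposition. Running times below are polynomial in $q$ for fixed $s$ and $d$.

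\begin{theorem}\label{spectral}
If $g$ is not slack, a polynomial-time estimator has risk at most $Cq^{-2s/(2s+d+1)}$ on $\Q_g$.
\end{theorem}

This improves polynomially on every estimator \eqref{linear}, and it is optimal for one-sided $g$ when $s\ge1$. Under strong transitivity the last dimension can be removed too.

\begin{theorem}\label{fast}
Suppose that $s\le1$ or $d\ge4s+2$. Then a polynomial-time estimator satisfies
\[
\sup_{Q\in\Q_{\max}}\E\|\hat Q-Q\|^2\le C\,q^{-2s/(2s+d)}\log^2q.
\]
\end{theorem}

The algorithm estimates the Borda score $u(v)=\int Q(v,w)\,dw$, sorts the nodes, and fits a monotone matrix. The difficulty lies in the first stage. An error $\epsilon$ in the score corresponds to an $L^1$ error $\epsilon$ in the row $Q(v,\cdot)$, but the $L^2$ error can be much larger. This happens when two rows differ strongly against a small set of opponents. Smoothness implies that such differences are visible at a coarse spatial scale, where more data can be averaged. We construct a single score that has the required accuracy at all scales at once.

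\section{Relationships with other work in machine learning}
Pahikkala et al.\ \cite{PVAW} showed that symmetrizing or antisymmetrizing a pairwise kernel reduces its effective dimension. Nonparametric rates for pairwise learning without transitivity are studied in \cite{Z}. Kallus \cite{Ka} treats an unknown link applied to a difference of utilities. Results on composite functions such as \cite{JLT} assume that the inner and outer functions are each smooth.

The closest work concerns $n$ objects without features. Shah et al.\ \cite{SBGW} proved that strongly transitive matrices can be estimated at nearly the parametric rate, whereas weak and moderate transitivity do not help. Theorem~\ref{main} is a counterpart for unseen objects. In our normalization the finite bounds have the form $n/q+q^{-1/2}$, up to logarithms \cite{MPW}. Discretizing $\V$ therefore suggests the exponent of the strong case when $d\ge2s$. It does not give the rates faster than $q^{-1/2}$, the absence of logarithms, or the classification.

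For finite matrices, the polynomial-time estimators of \cite{LM,PCV} reach about $(n/q)^{5/6}$, and a statistical--computational gap has been conjectured. For $s\le1$, balancing that bound against the discretization error $n^{-2s/d}$ gives $q^{-2s/(12s/5+d)}$. Theorem~\ref{fast} removes this polynomial loss.

Several of our tools have known origins. Singular value thresholding for tournaments appears in \cite{Ch}, and sorting by Borda scores before isotonic regression in \cite{CM}. Theorem~\ref{kernel} uses the second-moment principle for linear estimators of \cite{DLM} and a dimension argument as in \cite{Ba}. Our score for $s\le1$ resembles the confidence interval method of \cite{GN}. For $s>1$ we use the test-and-correct loop of multicalibration \cite{HKRR}, with tests and a schedule designed for the present problem.

\section{Conclusion}
The value of stochastic transitivity as domain knowledge is decided by how it treats ties. Strong transitivity reduces the learning dimension from $2d$ to $d$, one-sided properties give an intermediate value, and the remaining properties give nothing. Kernel least-squares cannot obtain this reduction, but polynomial-time algorithms can.

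We assumed independent, uniformly distributed training edges, and did not optimize the degree of the running time. For $s>1$ and $d<4s+2$ we have not determined whether polynomial-time algorithms can improve on Theorem~\ref{spectral}.

\appendix
\section{Appendix}
\subsection{Formal definitions and known results}
We use four standard results.
\begin{itemize}
\item[(F1)] Let $\hat Q$ be the least-squares fit in a class $\mathcal F$ of $[0,1]$-valued functions. If $\mathcal F$ is finite, its risk is at most $2\min_{\mathcal F}\|f-Q\|^2+C(1+\log|\mathcal F|)/q$ \cite[Ch.~7]{GKKW}. Hence $L^2$ metric entropy at most $C\epsilon^{-D/s}$ gives risk at most $Cq^{-2s/(2s+D)}$. For general $\mathcal F$, symmetrization and contraction bound the risk by $\inf_{\mathcal F}\|f-Q\|^2+4\E\sup_{\mathcal F}q^{-1}\sum_i\xi_if(e_i)$, with independent random signs $\xi_i$.
\item[(F2)] The smooth relations have entropy at most $C\epsilon^{-2d/s}$. Monotone functions of one variable bounded by $1$ have $L^2$ entropy at most $C/\epsilon$ under any probability measure \cite[Sec.~2.7]{VW}.
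\item[(F3)] (Assouad's lemma \cite[Ch.~2]{Ts}.) Let $\psi_1,\dots,\psi_N$ be orthogonal with common norm $\rho$, where $q\rho^2\le C$. Suppose that the functions $Q_0+\sum\omega_i\psi_i$, for $\omega$ in $\{0,1\}^N$ or in $\{-1,1\}^N$, take values in $[c,1-c]$. With crisp labels, every estimator then has risk at least $c'N\rho^2$ on average over $\omega$. In particular, $N\asymp m^D$, $\rho^2\asymp m^{-2s-D}$ and $m\asymp q^{1/(2s+D)}$ give the lower bound $c'q^{-2s/(2s+D)}$.
\item[(F4)] Let an $n\times n$ matrix have independent centered Gaussian entries with variances $b_{ik}$. Its expected squared operator norm is at most
\[
C\Big(\max_i\sum_kb_{ik}+\max_k\sum_ib_{ik}+\max_{i,k}b_{ik}\log 2n\Big).
\]
This is \cite[Thm.~3.1]{BH} combined with Gaussian concentration.
\end{itemize}

A \emph{bump} on a box is a rescaled copy of a fixed nonzero $C^\infty$ function supported inside the unit cube, with values in $[0,1]$ unless stated otherwise. A sum of bumps on disjoint boxes with sides at least $c/m$, multiplied by $\kappa m^{-s}$, has smoothness constant at most $C\kappa$. Below, $\kappa$ is a sufficiently small constant.

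A \emph{cell of level $j$} is a closed dyadic cube in $\V$ of side $2^{-j}$. Common boundaries are ignored when integrating. Put $\eta_j=2^{-js}$, and let $X_j\subset\V$ be the uniform grid of mesh $2^{-j}/(\ell+1)$. On a product $A\times A'$ of level-$j$ cells, a smooth relation is within $C\eta_j$ of its Taylor polynomial of degree $\ell$. Such polynomials are determined by their grid values. Equivalence of norms and rescaling therefore give, for smooth $Q,Q'$,
\begin{equation}\label{grid}
\sup_{A\times A'}|Q-Q'|\le C\max_{(A\times A')\cap X_j^2}|Q-Q'|+C\eta_j.
\end{equation}

\subsection{Proofs}
Write $v\succeq w$ if $Q(v,w)\ge1/2$, and $v\sim w$ if $Q(v,w)=1/2$.

\begin{lemma}\label{structure}
Let $Q\in\Q_g$, where $g$ is not slack.
\begin{itemize}
\item[(a)] The relation $\succeq$ is transitive. There are a line segment $\sigma\subset\V$ and a measurable map $\pi:\V\to\sigma$ with $\pi v\sim v$ for all $v$.
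\item[(b)] We have $Q(v,w)=1/2+H(v,w)-H(w,v)$, where $|H|\le1/2$ and $w\succeq z$ implies $H(v,w)\le H(v,z)$.
\item[(c)] If $g$ is strong, then $w\succeq z$ implies $Q(w,\cdot)\ge Q(z,\cdot)$. In particular $Q\in\Q_{\max}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $v\succeq w\succeq z$ and $b=Q(z,v)>1/2$. If $b\notin L_g$, then $Q(z,w)\ge g(b,1/2)\ge b$, a contradiction. If $b\notin W_g$, then $Q(w,v)\ge g(1/2,b)\ge b$, again a contradiction. So $\succeq$ is transitive.

The compact sets $\{v:v\succeq w\}$ are nonempty and nested, so a greatest element exists, and likewise a least one. Let $\sigma$ run from a least to a greatest element. Along $\sigma$, the function $Q(\cdot,v)$ starts at most at $1/2$ and ends at least at $1/2$. Let $\pi v$ be the first point where it equals $1/2$. Its position is lower semicontinuous in $v$, hence measurable.

(b) Let $w\succeq z$ and $Q(v,z)<b<Q(v,w)$. If $b>1/2$, the triple $(v,w,z)$ gives $g(b,1/2)\le Q(v,z)<b$, so $b\in L_g$. If $b<1/2$, the triple $(w,z,v)$ gives $g(1/2,1-b)\le Q(w,v)<1-b$, so $1-b\in W_g$. Hence
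\begin{equation}\label{interval}
\{b:Q(v,z)<b<Q(v,w)\}\subset L_g\cup(1-W_g)\cup\{1/2\}.
\end{equation}
The Borel set $E=W_g\cup\big([0,1/2)\setminus(1-W_g)\big)$ is disjoint from the right-hand side. It contains exactly one of $b$ and $1-b$ whenever $b\ne1/2$. The first property shows that
\[
H(v,w)=\int_{1/2}^{Q(v,w)}1_E(b)\,db
\]
has the stated monotonicity. The second gives $H(v,w)-H(w,v)=Q(v,w)-1/2$.

(c) The open interval in \eqref{interval} is now empty. So $Q(v,w)\le Q(v,z)$ for every $v$, and reciprocity gives the claim.
\end{proof}

For $Q\in\Q_{\max}$ the rows $Q(v,\cdot)$ are thus continuous and totally ordered pointwise. Consequently each row is determined by $u(v)=\int Q(v,w)\,dw$, and we write $Q(v,\cdot)=\Gamma_{u(v)}$. We extend $x\mapsto\Gamma_x$ constantly on both sides of the interval $u(\V)$. Then $\Gamma_x$ is pointwise nondecreasing in $x$, and
\begin{equation}\label{lone}
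\|\Gamma_x-\Gamma_{x'}\|_1\le|x-x'|.
\end{equation}

\begin{lemma}\label{local}
Let $Q\in\Q_{\max}$ and let $A$ be a cell of level $j$. There is a sum $f_A=\sum_iQ(\cdot,z_i)$ of at most $C$ columns such that
\[
\|Q(v,\cdot)-Q(w,\cdot)\|_\infty\le|f_A(v)-f_A(w)|+C\eta_j\qquad(v,w\in A).
\]
\end{lemma}

\begin{proof}
Let $p_z$ be the Taylor polynomial of $Q(\cdot,z)$ at the center of $A$. These polynomials form a compact set whose span has dimension at most $C$. Choose among them a basis $(p_{z_i})$ of maximal absolute determinant. By Cramer's rule, each $p_z$ has coordinates in $[-1,1]$ in this basis. Therefore
\[
|Q(v,z)-Q(w,z)|\le\sum_i|Q(v,z_i)-Q(w,z_i)|+C\eta_j.
\]
All differences in the sum have the same sign, because the rows are ordered.
\end{proof}

\begin{proof}({\bf Theorem~\ref{main}})
\emph{Upper bounds.} The slack case follows from (F1) and (F2). The strong case follows from Lemma~\ref{structure}(c), Theorem~\ref{entropy} and (F1). The one-sided case with $s\ge1$ is Theorem~\ref{spectral}. Both theorems are proved independently below.

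Let $g$ be one-sided and $s<1$. Up to an error $C\eta_j$, the relation is determined by the matrix of values of $H$ at the centers of the $n=2^{jd}$ cells of level $j$. Sorting the centers by $\succeq$ makes every row monotone. There are $n!$ possible orders. By (F2), the $L^2$ entropy at scale $C\eta_j$ is at most $n\log n+Cn/\eta_j\le C\eta_j^{-(d+s)/s}$, and (F1) applies.

\emph{Lower bound, strong case.} Take bumps $\varphi_i$ with integral zero on $m^d$ disjoint cubes of side $1/m$. Apply (F3) with $Q_0=1/2$ and the orthogonal functions $\psi_i(v,w)=\kappa m^{-s}(\varphi_i(v)-\varphi_i(w))$. The resulting relations have the form $1/2+f(v)-f(w)$ and are strongly transitive.

\emph{Lower bounds, other cases.} Transposing $Q$ exchanges the arguments of $g$, so we may assume that there is a $b\in W_g$. In the slack case choose $b\in W_g\cap L_g$. Choose $1/2<b_0<b_1<b$ with $g(1/2,b)<b_0$, and in the slack case also $g(b,1/2)<b_0$.

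Let $\theta(v)$ be a fixed $C^\infty$ function of the first coordinate $v^1$. It equals $0$ on $\V_0=\{v^1\le1/3\}$, equals $1$ on $\V_1=\{v^1\ge2/3\}$, and has positive derivative in between. Put
\begin{align*}
Q_0(v,w)&=\tfrac12+(b_1-\tfrac12)(\theta(v)-\theta(w)),\\
Q(v,w)&=Q_0(v,w)+p(v,w)-p(w,v).
\end{align*}
Here $p$ is $\kappa m^{-s}$ times the sum of an arbitrary subfamily of the following disjoint bumps.
\begin{itemize}
\item In the slack case, take $\asymp m^{2d}$ bumps of side $1/m$ in $\V_1\times\V_0$.
\item In the one-sided case, fix a nondegenerate closed interval $I\subset(1/3,2/3)$ such that $Q_0(v,w)\ge b_0$ for $v\in\V_1$ and $w^1\in I$. Take $\asymp m^{d+\min(s,1)}$ bumps in the variables $(v,w^1)\in\V_1\times I$, of side $1/m$ in $v$ and $m^{-\min(s,1)}$ in $w^1$. Then $|\partial p/\partial w^1|\le C\kappa$, so $Q(v,w)$ is a nonincreasing function of $w^1$ for $v\in\V_1$.
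\end{itemize}
For small $\kappa$, the relation $Q$ is smooth, reciprocal and at most $(b_1+b)/2<1$. Moreover, $v\succeq w$ exactly when $\theta(v)\ge\theta(w)$.

Let $v\succeq w\succeq z$. Then $Q(v,z)\ge Q_0(v,z)\ge\max(Q_0(v,w),Q_0(w,z))$. Since $g\le\max$, this gives the required inequality if $p(v,w)=p(w,z)=0$. If $p(w,z)>0$, then $v,w\in\V_1$, and
\[
g(Q(v,w),Q(w,z))\le g(\tfrac12,b)<b_0\le Q_0(w,z)\le Q(v,z).
\]
Finally let $p(v,w)>0=p(w,z)$. In the slack case $w,z\in\V_0$, and the same argument applies with $g(b,1/2)$. In the one-sided case $z^1\le w^1$, so $Q(v,z)\ge Q(v,w)$, and also $Q(v,z)\ge Q(w,z)$. Thus $Q\in\Q_g$, and (F3) gives both lower bounds.
\end{proof}

\begin{proof}({\bf Theorem~\ref{entropy}})
Diameters refer to the uniform norm. We prove the following claim, in which $C_0\ge1$ does not depend on $M$:
\begin{quote}
A subset of $\Q_{\max}$ of diameter at most $M\eta_j$ can be split into at most $\exp(C_M2^{jd})$ sets of diameter at most $C_0\eta_j$.
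\end{quote}
Applying it for $j=0,1,\dots,J$ with $M=2^sC_0$ yields $\exp(C2^{Jd})$ sets of diameter at most $C_0\eta_J$, which proves the theorem. We split three times.

\emph{First split.} For a given $Q$, the image $u(A)$ of each level-$j$ cell is an interval. Put $a_0=\min u$. For $k=1,\dots,2^j$, let $A_k$ maximize $\max u(A)$ among the cells with $\min u(A)\le a_{k-1}$, and put $a_k=\max u(A_k)$. Then $a_{k-1}\le a_k$ and $[a_{k-1},a_k]\subset u(A_k)$.

A minimizer and a maximizer of $u$ can be joined by a sequence of $2^j$ cells in which consecutive cells intersect. By induction, $a_k$ is at least the maximum of $u$ on the $k$th of these cells. So the last $a_k$ equals $\max u$.

Let $k(v)$ be the least $k\ge1$ with $u(v)\le a_k$. Then $v$ has the same row as some point of $A_{k(v)}$. If $v,w$ lie in a common cell, the greedy choice gives $|k(v)-k(w)|\le1$. Neighboring grid points share a cell, so there are at most $2^j3^{|X_j|}$ possible labelings $k:X_j\to\{1,\dots,2^j\}$. There are at most $2^{jd2^j}$ possible lists $(A_k)$. We split according to both. Since $d\ge2$, this creates at most $\exp(C2^{jd})$ parts.

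\emph{Second split.} Fix a part and let $U=\bigcup_kA_k$. Split according to the values of $\lfloor Q/\eta_j\rfloor$ on $(X_j\cap U)^2$. This creates at most $(M+2)^{C4^j}$ parts. By \eqref{grid}, two relations in the same part differ by at most $C\eta_j$ on $U^2$.

\emph{Third split.} Fix a part and a member $Q_0$ of it. Let $f_k$ be the function of Lemma~\ref{local} for $Q_0$ and $A_k$. For each $Q$ in the part and each $v\in X_j$, choose $v_Q\in A_{k(v)}$ with $Q(v_Q,\cdot)=Q(v,\cdot)$. Split according to the integers $\lfloor f_{k(v)}(v_Q)/\eta_j\rfloor$, $v\in X_j$.

To count the possibilities, take two members $Q,Q'$. For $z\in U$,
\[
|Q_0(v_Q,z)-Q_0(v_{Q'},z)|\le|Q(v,z)-Q'(v,z)|+C\eta_j\le(M+C)\eta_j.
\]
Every column of $Q_0$ equals a column indexed by a point of $U$. Hence $f_{k(v)}(v_Q)$ varies by at most $C(M+1)\eta_j$ as $Q$ varies. The split therefore creates at most $(C(M+1))^{|X_j|}$ parts.

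If $Q,Q'$ end in the same part, Lemma~\ref{local} gives $\|Q_0(v_Q,\cdot)-Q_0(v_{Q'},\cdot)\|_\infty\le C\eta_j$ for all $v\in X_j$. Reciprocity gives the same bound for columns. For $v,w\in X_j$, consecutive terms of
\[
Q(v,w)=Q(v_Q,w_Q),\quad Q_0(v_Q,w_Q),\quad Q_0(v_{Q'},w_{Q'}),\quad Q'(v_{Q'},w_{Q'})=Q'(v,w)
\]
thus differ by at most $C\eta_j$, with $C$ independent of $M$. The claim follows from \eqref{grid}.
\end{proof}

\begin{proof}({\bf Proposition~\ref{tnorm}})
The minimum is the only idempotent t-norm, so $T(a,a)<a$ for some $a\in(0,1)$. Every symmetric relation with values in $[T(a,a),a]$ is $T$-transitive. Apply (F3) with $Q_0$ the midpoint of this interval and with symmetrized bumps of side $1/m$ and height $\kappa m^{-s}$ in $\V_1\times\V_0$. The upper bound follows from (F1) and (F2).
\end{proof}

\begin{proof}({\bf Theorem~\ref{kernel}})
For even $m$, divide $\V$ into $m^d$ cubes. Place bumps $\varphi_i$ on half of them and bumps $\chi_k$ on the other half. With independent random signs $\xi_i,\zeta_k$, put
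\[
f=\sum_i\frac{1+\xi_i}2\varphi_i-\sum_k\frac{1+\zeta_k}2\chi_k,\qquad
Q(v,w)=\tfrac12+\kappa m^{-s}F(f(v),f(w)),
\]
where $F(x,x')=x-x'+x_+x'_--x_-x'_+$ and $x_\pm=\max(\pm x,0)$. The function $F$ is antisymmetric and strictly increasing in $x$. The functions $f_+$ and $f_-$ are the two sums of bumps. Hence $Q\in\Q_{\max}$.

Expand $Q$ in the signs. It is the sum of its mean $\bar Q$, terms linear in one sign, and $\sum_{i,k}\xi_i\zeta_k\psi_{ik}$, where
\[
\psi_{ik}(v,w)=\tfrac14\kappa m^{-s}\big(\varphi_i(v)\chi_k(w)-\chi_k(v)\varphi_i(w)\big).
\]
These $N=m^{2d}/4$ functions are orthogonal, with squared norm $\rho^2\asymp m^{-2s-2d}$. Let $Q'=\bar Q+\sum\omega_{ik}\psi_{ik}$ with independent signs $\omega_{ik}$. Distinct products of signs are orthonormal. So every affine map $\mathcal A$ into a Hilbert space, with linear part $\mathcal A_0$, satisfies
\begin{equation}\label{moment}
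\E\|\mathcal AQ\|^2\ge\|\mathcal A\bar Q\|^2+\sum_{i,k}\|\mathcal A_0\psi_{ik}\|^2=\E\|\mathcal AQ'\|^2.
\end{equation}

Consider \eqref{linear} with crisp labels, and condition on the edges. The bias is affine in $Q$, so \eqref{moment} applies to it. The variance is $\sum_iQ(e_i)(1-Q(e_i))\|k_i\|^2$. For small $\kappa$ all our relations take values in $[1/4,3/4]$, so this variance varies by at most a factor $4/3$ among them. The average risk under $Q$ is therefore at least $3/4$ of that under $Q'$. Now (F3) with $D=2d$ gives the first bound.

For \eqref{span}, choose $m\asymp q^{1/(2d)}$ with $N\ge2(q+1)$. Given the edges, the square-integrable elements of the span form a space of dimension at most $q+1$. Let $\mathcal A$ project onto its orthogonal complement. Then $\|\hat Q-Q\|\ge\|\mathcal AQ\|$, and \eqref{moment} bounds the average risk below by $(N-q-1)\rho^2\ge cq^{-s/d}$.
\end{proof}

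\begin{proof}({\bf Theorem~\ref{spectral}})
Lemma~\ref{structure}(b) gives $H(v,w)=H(v,\pi w)$. Substituting this into the formula for $Q$ yields
\begin{equation}\label{additive}
Q(v,w)=Q(\pi v,w)+Q(v,\pi w)-Q(\pi v,\pi w).
\end{equation}
Cut $\sigma$ into $2^j$ equal pieces. In each term, take a Taylor expansion on each piece in an argument that lies on $\sigma$. This shows that $Q$ is uniformly within $C\eta_j$ of a sum of $r=3(\ell+1)2^j$ products of a function of $v$ and a function of $w$.

Let $n=2^{jd}$. Let $\phi(v)$ collect orthonormal bases of the polynomials of degree at most $\ell$ on each level-$j$ cell, extended by zero. Its entries are bounded by $C\sqrt n$. Put
\[
\mathbf M=\iint Q(v,w)\phi(v)\phi(w)^T\,dv\,dw,\qquad
\hat{\mathbf M}=\frac1q\sum_iy_i\phi(v_i)\phi(w_i)^T.
\]
The estimator is $\hat Q(v,w)=\phi(v)^T\hat{\mathbf M}_r\phi(w)$, with $\hat{\mathbf M}_r$ a best approximation of $\hat{\mathbf M}$ of rank at most $r$.

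The function with coefficient matrix $\mathbf M$ is within $C\eta_j$ of $Q$ in $L^2$. By the first paragraph, $\|\mathbf M_r-\mathbf M\|_F\le C\eta_j$ for some $\mathbf M_r$ of rank at most $r$. Expanding $\|\hat{\mathbf M}_r-\hat{\mathbf M}\|_F^2\le\|\mathbf M_r-\hat{\mathbf M}\|_F^2$ gives
\[
\|\hat{\mathbf M}_r-\mathbf M\|_F^2\le\|\mathbf M_r-\mathbf M\|_F^2+2\sqrt{2r}\,\|\hat{\mathbf M}-\mathbf M\|_{\rm op}\|\hat{\mathbf M}_r-\mathbf M_r\|_F.
\]
Hence $\|\hat Q-Q\|^2\le C\eta_j^2+Cr\|\hat{\mathbf M}-\mathbf M\|_{\rm op}^2$.

By symmetrization, $\E\|\hat{\mathbf M}-\mathbf M\|_{\rm op}^2\le Cq^{-2}\E\|\sum_i\gamma_iy_i\phi(v_i)\phi(w_i)^T\|_{\rm op}^2$, with independent standard Gaussians $\gamma_i$. Split this matrix into at most $C$ submatrices of size $n\times n$, one for each pair of local basis indices. Given the data, each submatrix has independent Gaussian entries. The variance of entry $(A,A')$ is at most $Cn^2$ times the number of edges in $A\times A'$.

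By the Chernoff bound, the largest of these counts has mean at most $C(q/n^2+\log n)$. Their largest row or column sum has mean at most $C(q/n+\log n)$. Take $2^j\asymp q^{1/(2s+d+1)}$, so that $q/n\ge\log^2n$. Then (F4) gives $\E\|\hat{\mathbf M}-\mathbf M\|_{\rm op}^2\le Cn/q$. The risk is at most $C(2^{-2js}+2^{j(d+1)}/q)$, as required.
\end{proof}

\begin{proof}({\bf Theorem~\ref{fast}})
In both cases $d\ge2s$. Let $J$ be the largest integer with $2^{J(2s+d)}\le c_0q/\log^2q$, where $c_0\le1$ is a small constant. Put
\[
\beta_j=\eta_J^2/\eta_j\qquad(0\le j\le J).
\]
These numbers increase with $j$, and $q^{-1/2}\le\beta_j\le\eta_j$. A \emph{pixel} is a cell of level $\lceil\log_2q\rceil$, and a \emph{score} is a real function that is constant on pixels. From two thirds of the data we construct a score $\hat u$ that satisfies, with probability $1-C/q$,
\begin{equation}\label{goal}
\iint\big(|\Gamma_{\hat u(v)}(w)-Q(v,w)|-C_1\eta_j\big)_+\,dv\,dw\le C\beta_j\qquad(0\le j\le J),
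\end{equation}
for a constant $C_1\ge1$. Step 1 does this for $s\le1$, and Steps 2 and 3 for $s>1$. Step 4 turns the score into an estimate of $Q$.

\medskip\noindent\emph{Step 1: the score for $s\le1$.}
For each cell $A$ of level $j\le J$, let $\bar y_A$ be the sample mean of $2^{jd}y_i1_A(v_i)$. By Bernstein's inequality, with probability $1-1/q$ every $\bar y_A$ differs from the mean of $u$ on $A$ by at most $C(2^{jd}\log q/q)^{1/2}$. This is at most $\beta_j$, because $d\ge2s$.

Let $A_0\supset\dots\supset A_J$ be the cells containing $v$. Start with $x_{-1}=1/2$. Let $x_j$ be the point of $[\bar y_{A_j}-\beta_j,\bar y_{A_j}+\beta_j]$ nearest to $x_{j-1}$, and put $\hat u(v)=x_J$.

The point $x_j$ is within $2\beta_j$ of the interval $u(A_j)$. For $k>j$, the point $x_k$ lies between $x_{k-1}$ and the mean of $u$ on $A_k$, which belongs to $u(A_j)$. So later steps do not increase the distance to $u(A_j)$. Thus $|\hat u(v)-u(z)|\le2\beta_j$ for some $z\in A_j$. Since $s\le1$, we also have $\|Q(z,\cdot)-Q(v,\cdot)\|_\infty\le C\eta_j$. Together with \eqref{lone}, this proves \eqref{goal}.

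\medskip\noindent\emph{Step 2: test sets for $s>1$.}
Let $\bar v$ be the center of the pixel of $v$. Let $\mathcal P$ consist of the functions
\[
h(v)=\min\big\{p_2(t):\ t\in\{0,1/q,\dots,1\},\ p_1(t)\ge p(\bar v)\big\},\qquad\min\emptyset=+\infty.
\]
Here $p$ is a polynomial in $d$ variables and $p_1,p_2$ are polynomials in one variable. All have degree at most $\ell$ and coefficients in $q^{-1}\mathbb Z\cap[-C,C]$. Thus $|\mathcal P|\le q^C$.

Put $N_j=4^{J-j}$. Given a score $\hat u$, a \emph{test set} of a level-$j$ cell $A$ is a set
\begin{equation}\label{test}
S=\bigcup_i\{v\in A:\ \hat u(v)\in I_i,\ \hat u(v)\ge h_i(v)\},
\end{equation}
where the $I_i$ partition $\mathbb R$ into at most $N_j+2$ intervals and $h_i\in\mathcal P$. Sets formed in the same way from $1-\hat u$ are test sets as well. A score takes at most $(2q)^d$ values, so $A$ has at most $q^{CN_j}$ test sets. We claim that
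\begin{equation}\label{detect}
\int_A\int_\V\big(|\Gamma_{\hat u(v)}(w)-Q(v,w)|-C_1\eta_j\big)_+\,dw\,dv
\le2\max_S\Big|\int_S(\hat u-u)\Big|+C\beta_j|A|.
\end{equation}
To prove this, we find $I_i$ and $h_i$ such that, for all $v\in A$,
\begin{itemize}
\item[(i)] $h_i(v)\ge u(v)-C\beta_j$;
\item[(ii)] if $x\in I_i$ and $x<h_i(v)$, then $\Gamma_x\le Q(v,\cdot)+C_1\eta_j$.
\end{itemize}
For the two half-lines outside $u(A)$, a constant $h_i\in[\max_Au-\beta_j,\max_Au]$ has both properties.

Next, join a minimizer and a maximizer of $u$ on $A$ by a segment, and cut it into $N_j$ equal pieces. Their images under $u$ are intervals covering $u(A)$. So $u(A)$ can be partitioned into at most $N_j$ intervals $I_i$, each inside the image of one piece. Parametrize this piece affinely by $z(t)$, $t\in[0,1]$. The $s$th power of its length is at most $C\eta_jN_j^{-s}=C\beta_j$. Let $f_A$ be as in Lemma~\ref{local}. By shifting and rounding Taylor polynomials, we obtain $p,p_1,p_2$ with
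\[
0<p(\bar v)-f_A(v)\le C\eta_j,\qquad
0\le f_A(z(t))-p_1(t)\le C\eta_j,
\]
\[
\beta_j\le u(z(t))-p_2(t)\le C\beta_j
\]
for all $v\in A$ and $t\in[0,1]$. Rounding and discretization cost only $C/q\le\beta_j$, since $f_A$ and $u$ are Lipschitz. Let $h_i$ be the corresponding member of $\mathcal P$.

If $p_1(t)\ge p(\bar v)$, then $f_A(z(t))>f_A(v)$. As $f_A$ is a nondecreasing function of $u$, it follows that $u(z(t))>u(v)$. This proves (i).

For (ii), write $x=u(z(t_0))$, and let $t$ be a multiple of $1/q$ nearest to $t_0$. Then $p_2(t)\le x<h_i(v)$, which forces $p_1(t)<p(\bar v)$. Hence $f_A(z(t_0))\le f_A(v)+C\eta_j$. If $x>u(v)$, then also $f_A(z(t_0))\ge f_A(v)$, and Lemma~\ref{local} gives (ii). If $x\le u(v)$, then (ii) holds by monotonicity.

Let $S$ be the resulting set \eqref{test}. By (ii), $(\Gamma_{\hat u(v)}-Q(v,\cdot)-C_1\eta_j)_+$ vanishes for $v\in A\setminus S$. For $v\in S$, \eqref{lone} and (i) bound its integral by
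\[
(\hat u(v)-u(v))_+\le\hat u(v)-u(v)+C\beta_j.
\]
This handles the positive deviations in \eqref{detect}. The negative ones follow by applying the same argument to the relation $1-Q\in\Q_{\max}$ and the score $1-\hat u$.

\medskip\noindent\emph{Step 3: the score for $s>1$ and $d\ge4s+2$.}
Use one third of the data to estimate the coefficients of $u$ in the piecewise polynomial basis of level $J$, by the sample mean of $y_i\phi(v_i)$. Average the resulting function over each pixel. By Bernstein's inequality, with probability $1-1/q$ this initial score satisfies
\begin{equation}\label{start}
\|\hat u-u\|^2\le C\eta_J^2+C2^{Jd}\log q/q\le C\eta_J^2.
\end{equation}

A \emph{check at level $j$} draws $q_j=\lceil CN_j2^{jd}\beta_j^{-2}\log q\rceil$ unused examples from the second third of the data. For the test sets of the current score, put
\[
\Delta(S)=\int_S\hat u-\frac1{q_j}\sum_iy_i1_S(v_i).
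\]
Given the past, the test sets are fixed, and $y_i1_S(v_i)$ has mean $\int_Su$ and variance at most $|A|$. Bernstein's inequality and a union bound show that, with probability $1-q^{-2}$,
\begin{equation}\label{accurate}
\Big|\Delta(S)-\int_S(\hat u-u)\Big|\le\beta_j|A|
\end{equation}
for all level-$j$ cells $A$ and all their test sets. There are at most $q$ checks, so we may assume that \eqref{accurate} always holds.

For each $A$, find a test set $S_A$ maximizing $|\Delta(S)|$. The quantity $\Delta(S)$ is a sum over the intervals in \eqref{test}. Both $\Delta$ and $-\Delta$ can therefore be maximized in polynomial time, by dynamic programming over the sorted values of the score and enumeration of $\mathcal P$ for each interval.

The check \emph{passes} if $\sum_A|\Delta(S_A)|\le2\beta_j$. In this case \eqref{accurate} and \eqref{detect} give \eqref{goal} at level $j$. Otherwise it \emph{fails}, and we replace $\hat u$ by the score
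\[
\hat u-\beta_j\sum_A\operatorname{sign}(\Delta(S_A))\,1_{S_A}.
\]
By \eqref{accurate}, $\sum_A\operatorname{sign}(\Delta(S_A))\int_{S_A}(\hat u-u)\ge\beta_j$. The update thus lowers $\|\hat u-u\|^2$ by at least $2\beta_j^2-\beta_j^2=\beta_j^2$.

A \emph{sweep} checks the levels $0,1,\dots,J$ in this order and ends at the first failure. We repeat sweeps until one passes all levels. The final score then satisfies \eqref{goal} at all levels simultaneously. If the data run out, we return the current score.

It remains to show that they do not run out. Every sweep that reaches level $j$, except the last, fails at some level $k\ge j$. It lowers $\|\hat u-u\|^2$ by at least $\beta_k^2\ge\beta_j^2$. By \eqref{start}, level $j$ is checked at most $1+C\eta_J^2/\beta_j^2\le C2^{2s(J-j)}$ times. The number of examples requested is at most
\[
C\sum_{j=0}^J2^{2s(J-j)}q_j\le C\,2^{J(2s+d)}\log q\sum_{j=0}^J2^{(J-j)(4s+2-d)}\le Cc_0q.
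\]
Here $C$ does not depend on $c_0$, so this is below $q/3$ for small $c_0$.

\medskip\noindent\emph{Step 4: from the score to the relation.}
For $0\le x\le1$,
\[
x^2\le4C_1^2\eta_J^2+C\sum_{j=1}^J\eta_j(x-C_1\eta_j)_+.
\]
Indeed, if $x>2C_1\eta_J$, it suffices to use the term with $2C_1\eta_j<x\le2C_1\eta_{j-1}$. Since $\eta_j\beta_j=\eta_J^2$, \eqref{goal} implies
\[
\delta^2:=\iint\big(\Gamma_{\hat u(v)}(w)-Q(v,w)\big)^2\,dv\,dw\le C(J+1)\eta_J^2.
\]

Sort the pixels by $\hat u$. Let $\tau:\V\to[0,1]$ be a measure-preserving map that sends them, in this order, to consecutive intervals. Let $u^*$ be the quantile function of $u$, and put $\tilde u=u^*\circ\tau$. Then $\tilde u$ and $u$ have the same distribution.

For fixed $w$, both $\Gamma_{\tilde u(v)}(w)$ and $\Gamma_{\hat u(v)}(w)$ are nondecreasing in $\tau(v)$, and the former has the distribution of $Q(\cdot,w)$. The monotone coupling of two distributions minimizes their $L^2$ distance. Hence $\|\Gamma_{\tilde u}-\Gamma_{\hat u}\|\le\delta$, and so $\|\Gamma_{\tilde u}-Q\|\le2\delta$.

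Write $Q(v,w)=F(u(v),u(w))$. We have shown that replacing $u(v)$ by $\tilde u(v)$ costs at most $2\delta$. Subsequently replacing $u(w)$ by $\tilde u(w)$ costs the same, by reciprocity and equality of distributions. Thus $Q$ is within $4\delta$ of $G(\tau(v),\tau(w))$, for a function $G:[0,1]^2\to[0,1]$ that is nondecreasing in its first argument and nonincreasing in its second. We call such functions monotone.

Let $N$ be a power of two with $N\le\sqrt q<2N$. With the last third of the data, fit the labels by least squares on $(\tau(v_i),\tau(w_i))$, over the monotone functions that are constant on the squares of the $N\times N$ grid. This is a convex quadratic program of polynomial size. Its solution, composed with $\tau$ in both arguments, is $\hat Q$.

The oscillations of a monotone function on the squares of a $k\times k$ grid sum to at most $2k$, since they telescope along each antidiagonal. This has two consequences. First, averaging $G$ over the $N\times N$ squares keeps it monotone and has squared error at most $2/N$. Second, the absolute Haar coefficients of a monotone function sum to at most $6$ at each level, because each of the three coefficients on a square of side $2^{-i}$ is at most $2^{-i}$ times the oscillation there.

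Every candidate function therefore has Haar coefficients of $\ell^1$ norm at most $C\log q$. The $N^2$ Haar functions involved have unit $L^2$ norm and are bounded by $N$. By Bernstein's inequality, the largest absolute value of their randomly signed sample means has expectation at most $Cq^{-1/2}\log q$. The second part of (F1) now gives
\[
\E\|\hat Q-Q\|^2\le C(J+1)\eta_J^2+Cq^{-1/2}\log^2q+C/q,
\]
where the last term accounts for the failure of \eqref{goal}. Since $\eta_J^2\asymp(\log^2q/q)^{2s/(2s+d)}$ and $2s/(2s+d)\le1/2$, the theorem follows.
\end{proof}

\end{document}
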